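\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Constrained Maximization of the Span Seminorm: The Trade-off between Accuracy and Monotone Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The largest possible deviation between the completion times of $n$ activities under start-finish and start-start constraints is given by a known max-plus formula, which takes order $n^{3}$ operations. We determine how far monotone computation can reduce this cost when an approximate value is accepted. The model is a circuit of arbitrary nondecreasing real gates with two arguments. It reads the negated start-finish lags, and may depend in any way on the start-start lags and on the column maxima of the start-finish matrix. For every fixed $\rho\geq1$, the worst-case size needed to approximate the maximum within a factor $\rho$ is $n^{2+1/\lfloor\rho\rfloor}$, up to a power of $\log n$. Thus, in this model, the known formula is nearly optimal for every factor below $2$, and the exponent drops exactly at the integers. The upper bound also gives an algorithm that, from one feasible schedule, finds a schedule with at least $1/k$ of the largest deviation in $O(kn^{2+1/k}\log n)$ operations, provided the start-finish lags are finite and the start-start matrix is irreducible.
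\\

\textbf{Key-Words:} tropical optimization, span seminorm, monotone circuit, lower bound, approximation, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 68Q17, 68W25, 90B35
\end{abstract}

\section{Introduction}

Many problems of tropical optimization can be solved by a short formula in matrices and vectors. Such a formula prescribes a fixed sequence of scalar operations. Once it has been found, one may ask whether a much shorter sequence gives the same value, or at least a value of the same order.

We study this question for the span seminorm, the difference between the largest and the smallest component of a vector. Butkovi\v{c} and Tam \cite{Butkovic2009} minimized and maximized it over the image of a max-plus matrix. Krivulin solved both the minimization \cite{Krivulin2013Explicit} and the maximization problem \cite{Krivulin2013Maximization} over a general idempotent semifield, with constraints $\bm{C}\bm{x}\leq\bm{x}$ allowed, and later described the solution sets by means of sparsified matrices \cite{Krivulin2015}.

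These solutions differ in cost. For matrices of order $n$, the unconstrained maximum of the span of $\bm{A}\bm{x}$ takes $O(n^{2})$ operations. So does the constrained minimum, once the Kleene star $\bm{C}^{\ast}$ is known. The constrained maximum is found in \cite{Krivulin2013Maximization} as
$$
\Delta=\|\bm{D}\bm{D}^{-}\|,
\qquad
\bm{D}=\bm{A}\bm{C}^{\ast}.
$$
Here the conjugate transposition is applied to a product of two matrices, and the evaluation takes order $n^{3}$ operations even when $\bm{C}^{\ast}$ is given.

The classical bound of Kerr \cite{Kerr1970} does not show that this cost is necessary, because it concerns the exact computation of all entries of a product with semiring operations only. Lower bounds for approximation by $(\min,+)$ and $(\max,+)$ circuits were obtained by Jukna and Seiwert \cite{Jukna2020}, but the formula for $\Delta$ uses both extrema. Two other works are closer to ours. Choudhury, Limaye, Sreenivasaiah and Srinivasan \cite{Choudhury2026} prove that monotone Boolean circuits need $n^{2-\varepsilon}$ gates to check that two lists of $n$ Boolean vectors, of large enough logarithmic dimension, contain no orthogonal pair. Dalirrooyfard, Vassilevska Williams, Vyas and Wein \cite{Dalirrooyfard2019} study the directed bichromatic diameter, of which $\Delta$ is an instance by Lemma~\ref{L-distance} below. For graphs with $E$ arcs, they approximate it within a factor $2$ in time $\widetilde{O}(E^{3/2})$, which is cubic in the dense case considered here. They also show that a smaller factor requires time $E^{2-o(1)}$ in sparse graphs under the Strong Exponential Time Hypothesis.

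In this paper, we find the cost of approximating $\Delta$ within every constant factor by monotone real circuits. The circuit may be designed for the given matrix $\bm{C}$ and the given column maxima of $\bm{A}$, so that the Kleene star is free of charge. For each integer $k\geq1$, we give a sparse formula that attains the factor $k$ with $O(kn^{2+1/k}\log n)$ operations. The main result is that, for fixed $k$ and a suitable matrix $\bm{C}$, any factor less than $k+1$ requires $n^{2+1/k}/(\log n)^{O(k^{2})}$ gates. We know of no earlier bound of this kind for the span or for the directed bichromatic diameter.

The lower bound uses no complexity hypothesis, but it applies only to monotone circuits. Some restriction is unavoidable, since general algorithms now compute max-plus products, and hence $\Delta$, in truly subcubic time \cite{Alman2026,Essayag2026}.

The upper bound adapts two known devices: hitting sets of nearest neighbourhoods \cite{Aingworth1999} and their arrangement in levels \cite{Thorup2005,Cairo2016}. The lower bound belongs to the approximation method of Razborov \cite{Razborov1985}, extended to real gates in \cite{Pudlak1997,Haken1999}. It uses a bounded branching process as in \cite{Berg1999,Jukna1999}, and test inputs similar to those of \cite{Choudhury2026}. What we add is a tree of constraints that creates a gap of $k+1$, and a way to charge every gate to a small subtree of it.

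Section~\ref{S-Me} recalls the scheduling problem, and Section~\ref{S-Pdr} fixes the notation and the model of computation. The two bounds are stated and proved in Section~\ref{S-Op}. Their consequences for scheduling and a numerical example follow in Section~\ref{S-Aps}.

\section{Motivating example}\label{S-Me}

The following problem is taken from \cite{Krivulin2013Maximization}. A project has $n$ activities with initiation times $x_{i}$ and completion times $y_{i}$. The start-finish lags $a_{ij}$ and the start-start lags $c_{ij}$ are given. To spread the completions over as long an interval as possible, one solves the problem
\begin{equation}
\begin{aligned}
&\text{maximize}
&&\max_{i}y_{i}-\min_{i}y_{i},
\\
&\text{subject to}
&&\max_{j}(a_{ij}+x_{j})=y_{i},
\\
&&&\max_{j}(c_{ij}+x_{j})\leq x_{i},
\quad i=1,\ldots,n.
\end{aligned}
\label{P-schedule}
\end{equation}

Suppose that the start-start lags are known in advance, and so is the longest start-finish lag $\max_{i}a_{ij}$ of each activity $j$. Unlimited effort may be spent on preparing a formula from these data. We ask how many operations the formula must perform on the matrix $(a_{ij})$ to estimate the optimal value. A lower bound in this setting applies all the more to formulas that are not prepared in advance.

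\section{Preliminary definitions and results}\label{S-Pdr}

\subsection{Matrix algebra}

We work in the semifield $\mathbb{R}_{\max,+}$. Scalar expressions are written in ordinary arithmetic, and $\log$ has base $2$. Expressions with matrices, vectors and their norms are understood in the tropical sense. Thus $\oplus$ is the entrywise maximum, and $(\bm{A}\bm{B})_{ij}=\max_{l}(a_{il}+b_{lj})$. The identity matrix is $\bm{I}$, and $\mathbb{1}$ is the vector whose components all equal the tropical unit $0$.

The columns of a matrix $\bm{A}$ are denoted by $\bm{a}_{j}$. The norm $\|\bm{A}\|$ is the largest entry. If all entries are finite, the conjugate transpose $\bm{A}^{-}$ has the entries $-a_{ji}$. The span of a finite vector $\bm{y}$ is then $\|\bm{y}\|\|\bm{y}^{-}\|$.

A square matrix $\bm{C}$ of order $n$ defines a digraph with an arc of weight $c_{lj}$ from $l$ to $j$ whenever $c_{lj}>-\infty$. We call $\bm{C}$ \emph{admissible} if this digraph is strongly connected and has no cycle of positive weight. In the terms of \cite{Krivulin2013Maximization}, the matrix is irreducible and $\mathop\mathrm{Tr}(\bm{C})\leq0$. For an admissible matrix, the Kleene star
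$$
\bm{G}=\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1}
$$
is finite, and $g_{lj}$ is the largest weight of a path from $l$ to $j$. It satisfies $\bm{G}\geq\bm{I}$, $\bm{G}\bm{G}=\bm{G}$ and $\bm{C}\bm{G}\leq\bm{G}$.

\subsection{The maximum span}

Let $\bm{A}$ be a finite $m\times n$ matrix and $\bm{C}$ an admissible matrix of order $n\geq2$. We consider the following problem in finite vectors $\bm{x}$, and denote its optimal value by $\Delta$:
\begin{equation}
\begin{aligned}
&\text{maximize}
&&\|\bm{A}\bm{x}\|\|(\bm{A}\bm{x})^{-}\|,
\\
&\text{subject to}
&&\bm{C}\bm{x}\leq\bm{x}.
\end{aligned}
\label{P-span}
\end{equation}

\begin{theorem}[{\cite[Theorem~3 and Section~4.3]{Krivulin2013Maximization}}]\label{T-known}
Let $\bm{D}=\bm{A}\bm{C}^{\ast}$, and let $\bm{B}$, $\bm{p}$, $\bm{q}$ be finite and of conforming sizes. The maximum of $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ subject to $\bm{C}\bm{x}\leq\bm{x}$ equals $\bm{q}^{-}\bm{B}\bm{C}^{\ast}\bm{D}^{-}\bm{p}$. In particular, $\Delta=\|\bm{D}\bm{D}^{-}\|$.
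\end{theorem}

We rewrite this value as a largest distance. Put $\bm{w}^{T}=\mathbb{1}^{T}\bm{A}\bm{G}$ and
\begin{equation}
u_{il}=w_{l}-a_{il},
\qquad
\delta(l,j)=w_{j}-w_{l}-g_{lj},
\qquad
e_{ij}=\min_{l}\bigl(u_{il}+\delta(l,j)\bigr).
\label{E-ude}
\end{equation}
Note that $\bm{w}$ and $\delta$ depend on $\bm{A}$ only through the column norms $\|\bm{a}_{l}\|$.

\begin{lemma}\label{L-distance}
The numbers $u_{il}$ and $\delta(l,j)$ are nonnegative, and
\begin{equation}
e_{ij}\leq e_{il}+\delta(l,j).
\label{I-triangle}
\end{equation}
The column $\bm{g}_{j}$ is feasible in \eqref{P-span} and has the objective value $\max_{i}e_{ij}$. Moreover, $\Delta=\max_{i,j}e_{ij}$.
\end{lemma}
\begin{proof}
From $\bm{G}\geq\bm{I}$ we get $w_{l}\geq\|\bm{a}_{l}\|\geq a_{il}$. The equality $\bm{G}\bm{G}=\bm{G}$ gives $\bm{w}^{T}\bm{G}=\bm{w}^{T}$, so that $\delta\geq0$. It also gives the triangle inequality for $\delta$, and hence \eqref{I-triangle}. The columns of $\bm{G}$ are feasible because $\bm{C}\bm{G}\leq\bm{G}$.

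Finally, $e_{ij}=w_{j}-d_{ij}$ and $w_{j}=\|\bm{d}_{j}\|$. Therefore $\max_{i}e_{ij}$ is the span of $\bm{d}_{j}=\bm{A}\bm{g}_{j}$, and the largest of these spans is $\|\bm{D}\bm{D}^{-}\|$.
\end{proof}

\subsection{Monotone circuits}

A \emph{monotone circuit} starts from input variables and real constants, and evaluates a sequence of gates. Each gate applies a function $\mathbb{R}^{2}\to\mathbb{R}$, nondecreasing in both arguments, to two earlier values. One value is the output, and the \emph{size} is the number of gates. These are the monotone real circuits of \cite{Pudlak1997,Haken1999}. The gates may be $\max$, $\min$ and $+$, but also rounding, thresholds, or any other nondecreasing functions. Subtraction of one variable quantity from another is excluded.

The value $\Delta$ is not monotone in $\bm{A}$. By \eqref{E-ude}, however, it is nondecreasing in the variables $-a_{ij}$ once the column norms are fixed.

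Fix an admissible matrix $\bm{C}$ and a vector $\bm{b}\in\mathbb{R}^{n}$. A monotone circuit with the inputs $-a_{ij}$ and output $\Phi$ \emph{approximates $\Delta$ within a factor $\rho$} if
$$
\Phi\leq\Delta\leq\rho\Phi
$$
for all finite matrices $\bm{A}$ with $\mathbb{1}^{T}\bm{A}=\bm{b}^{T}$. The circuit may depend on $\bm{C}$ and $\bm{b}$ in any way. In the form given by Lemma~\ref{L-distance}, the formula of Theorem~\ref{T-known} is such a circuit, with $\rho=1$ and size $O(mn^{2})$.

\section{Complexity of the optimization problem}\label{S-Op}

\subsection{The main result}

\begin{theorem}\label{T-main}
Let $k\geq1$ be an integer. Then the following hold for problem \eqref{P-span}.
\begin{enumerate}
\item For every admissible $\bm{C}$ and every $\bm{b}$, there is a circuit of
$$
O(kmn^{1+1/k}\log n)
$$
gates $\max$, $\min$ and $+$ that approximates $\Delta$ within the factor $k$.
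\item Let $n$ be sufficiently large in terms of $k$, and let $2\leq m\leq n$. There is an admissible matrix $\bm{C}=\bm{C}^{\ast}$ with entries in $\{0,-1,\ldots,-k-1\}$ such that, for $\bm{b}=\mathbb{1}$, every monotone circuit that approximates $\Delta$ within a factor less than $k+1$ has size at least
$$
\frac{mn^{1+1/k}}{(\log n)^{63k^{2}}}.
$$
\end{enumerate}
\end{theorem}

We first prove the upper bound. We then establish a lower bound for an auxiliary problem on trees, and realize that problem by a matrix of constraints.

\subsection{A sparse formula}

\begin{proof}[Proof of Theorem~\ref{T-main}, part~1]
Put $\beta_{h}=\lceil n^{h/k}\rceil$ for $h=1,\ldots,k$. We construct index sets $J_{1},\ldots,J_{k}$, beginning with $J_{1}=\{1,\ldots,n\}$. For $j\in J_{h}$, let $N_{h}(j)$ consist of $\beta_{h}$ indices $l$ with the smallest values of $\delta(l,j)$. For $h<k$, let $r_{h}(j)$ be the largest of these values. For $h=k$, the set $N_{k}(j)$ contains all indices, and we put $r_{k}(j)=+\infty$.

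For $h<k$, let $J_{h+1}$ be a set that meets $N_{h}(j)$ for all $j\in J_{h}$. We choose it greedily. At every step, some index lies in at least a fraction $\beta_{h}/n$ of the sets not yet met, and so $|J_{h+1}|\leq(n/\beta_{h})\ln n+1$. It follows that
\begin{equation}
\sum_{h=1}^{k}|J_{h}|\beta_{h}=O(kn^{1+1/k}\log n).
\label{E-size}
\end{equation}

All these objects depend only on $\bm{C}$ and $\bm{b}$. Define
\begin{equation}
\Phi=\max_{1\leq i\leq m}\ \max_{1\leq h\leq k}\ \max_{j\in J_{h}}\
\min\Bigl\{r_{h}(j),\ \min_{l\in N_{h}(j)}\bigl(u_{il}+\delta(l,j)\bigr)\Bigr\},
\label{E-Phi}
\end{equation}
where the infinite terms are omitted. By \eqref{E-size}, this is a circuit of the required size.

For $l\notin N_{h}(j)$, we have $u_{il}+\delta(l,j)\geq r_{h}(j)$. The minimum in \eqref{E-Phi} is therefore equal to $\min\{r_{h}(j),e_{ij}\}$, and so $0\leq\Phi\leq\Delta$.

We show by downward induction on $h$ that $e_{ij}\leq(k-h+1)\Phi$ for all $i$ and all $j\in J_{h}$. If $e_{ij}\leq r_{h}(j)$, as is always the case for $h=k$, then $e_{ij}\leq\Phi$. Otherwise $r_{h}(j)\leq\Phi$. We then take $l\in J_{h+1}\cap N_{h}(j)$ and apply \eqref{I-triangle} to obtain
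$$
e_{ij}\leq e_{il}+\delta(l,j)\leq(k-h)\Phi+r_{h}(j)\leq(k-h+1)\Phi.
$$
The case $h=1$ gives $\Delta\leq k\Phi$.
\end{proof}

\subsection{A lower bound for labelled trees}

Consider a rooted tree with $N$ leaves, all at depth $H\geq1$. Let $N_{v}$ be the number of leaves in the subtree of a node $v$. The inner nodes $v$ carry pairwise disjoint finite sets $K_{v}$, possibly empty, with union $K$. Every child $v$ of a node $v'$ has a \emph{label} $Z_{v}\subseteq K_{v'}$, and the label of the root is empty. For a leaf $\lambda$, let $P_{\lambda}$ be the union of the labels on the path from the root to $\lambda$.

For an integer $L\geq2$, put $T=L^{2}$. We call the tree \emph{$L$-thin} if, for any $T$ nodes with a common parent, at most $T$ elements belong to $L$ or more of their labels.

Consider a monotone circuit whose inputs are indexed by $K$, and fix a number $\theta>0$. Let $g$ be an input, a constant or a gate. For $S\subseteq K$, we write $g[S]$ for the value of $g$ when the inputs in $S$ equal $0$ and the others equal $\theta$. For a leaf $\lambda$, we put $g_{\lambda}=g[K\setminus P_{\lambda}]$.

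\begin{lemma}\label{L-tree}
Let the tree be $L$-thin, let $R\geq1$ be an integer, and put
$$
M=2T^{H},
\qquad
Q=M^{R+1}.
$$
Let $0<\varepsilon\leq1/(4Q)$. Suppose that a random set $S\subseteq K$ contains each element $\xi$ independently with probability $\pi_{\xi}$, where $\pi_{\xi}\leq\varepsilon/N_{v}$ whenever $\xi\in K_{v'}$ and $v$ is a child of $v'$.

Suppose that a monotone circuit of size $s$ with output $\Phi$ satisfies, with probability at least $3/4$, the inequalities $\Phi[S]<\Phi_{\lambda}$ for all leaves $\lambda$. Then
\begin{equation}
s\geq\frac{1}{4}\min\left\{\frac{N}{Q^{3}\varepsilon},\ \left(\frac{1}{L!}+(Q\varepsilon)^{R}\right)^{-1}\right\}.
\label{I-tree}
\end{equation}
\end{lemma}
\begin{proof}
For $X\subseteq K$, write $\pi(X)=\sum_{\xi\in X}\pi_{\xi}$. Then $\pi(X)\leq\varepsilon|X|$, and a union bound over the $j$-element subsets of $X$ gives
\begin{equation}
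\Pr\{|S\cap X|\geq j\}\leq\pi(X)^{j}/j!.
\label{I-tail}
\end{equation}

We go through the gates in order and maintain sets $W_{v}\subseteq Z_{v}$, which are initially empty and only grow. Let $\overline{W}_{\lambda}$ be the union of the sets $W_{v}$ on the path to a leaf $\lambda$. The leaf is \emph{live} as long as $\pi(\overline{W}_{\lambda})\leq1/(2Q)$.

We also assign to each $g$ a set $U_{g}\subseteq K$ of at most $Q$ elements. For the input $\xi$ it is $\{\xi\}$, and for a constant it is empty. The aim is to ensure that, for a live leaf $\lambda$ and a typical set $S$, the inequality $g[S]<g_{\lambda}$ can hold only if $S$ meets $\overline{W}_{\lambda}$ or $U_{g}\cap P_{\lambda}$. None of the sets constructed depends on $S$.

\medskip\noindent
\emph{Processing a gate.}
Let $g$ be a gate with arguments $f$ and $f'$. Rank the leaves by the values $g_{\lambda}$, with ties broken in a fixed way.

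Given a set $\sigma\subseteq K$, call a leaf $\lambda$ \emph{eligible} if it is live and $P_{\lambda}\cap\sigma=\emptyset$. If the subtree of a node contains an eligible leaf, the highest-ranked such leaf is the \emph{top} of the node. We \emph{select} nodes as follows. The root is selected if it has a top. At each selected inner node, we select the $T$ children with the highest-ranked tops, or all children that have tops if there are fewer than $T$ of them. Observe that the top of a selected node is itself selected, together with the whole path to it.

Call a node \emph{full} if $T$ of its children are selected. Call an element \emph{popular} for $\sigma$ if it lies in the labels of at least $L$ selected children of some full node. At most $1+T+\cdots+T^{H}\leq M$ nodes are selected, and at most $2T^{H-1}$ are full. By thinness, at most $M$ elements are popular. A popular element lies in $P_{\lambda}$ for an eligible leaf $\lambda$, and hence not in $\sigma$.

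Now put $\Sigma_{0}=\{\emptyset\}$ and
$$
\Sigma_{j+1}=\{\sigma\cup\{\xi\}:\ \sigma\in\Sigma_{j},\ \xi\text{ is popular for }\sigma\},
\qquad j=0,\ldots,R-1.
$$
The families $\Sigma_{0},\ldots,\Sigma_{R-1}$ together contain at most $M^{R}$ sets. Let $U_{g}$ consist of the elements that are popular for at least one of these sets, and let $V_{g}$ consist of the nodes selected for at least one of them. Then $|U_{g}|\leq Q$ and $|V_{g}|\leq Q$. For $j\leq R$, every member of $\Sigma_{j}$ is a $j$-element subset of $U_{g}$.

To finish with the gate, we add $Z_{v}\cap(U_{f}\cup U_{f'})$ to $W_{v}$ for each $v\in V_{g}$. Let $Y_{g}$ be the union of the updated sets $W_{v}$ over $v\in V_{g}$. Each of these nodes lies on the path to a leaf that was live before the update. Therefore
$$
\pi(Y_{g})\leq Q\cdot\frac{1}{2Q}+2Q\varepsilon\leq1.
$$

Call $S$ \emph{exceptional} if $|S\cap Y_{g}|\geq L$ or $|S\cap U_{g}|\geq R$ for some gate $g$. By \eqref{I-tail},
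\begin{equation}
\Pr\{S\text{ is exceptional}\}\leq s\left(\frac{1}{L!}+(Q\varepsilon)^{R}\right).
\label{I-exceptional}
\end{equation}

\medskip\noindent
\emph{The invariant.}
We claim that, once $g$ has been processed, every nonexceptional set $S$ and every live leaf $\lambda$ satisfy
\begin{equation}
g[S]<g_{\lambda}
\quad\Longrightarrow\quad
S\text{ meets }\overline{W}_{\lambda}\cup(U_{g}\cap P_{\lambda}).
\label{E-invariant}
\end{equation}
For a constant, the premise is false. For the input $\xi$, it means that $\xi\in S\cap P_{\lambda}$. Thus \eqref{E-invariant} holds for constants and inputs from the start. Once it holds for some $g$, it remains true, since the sets $W_{v}$ grow and the set of live leaves shrinks.

Let $g$ be the gate just processed, and assume \eqref{E-invariant} for its arguments. We first observe that, for any leaf $\mu\in V_{g}$,
\begin{equation}
g[S]<g_{\mu}
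\quad\Longrightarrow\quad
S\text{ meets }\overline{W}_{\mu}.
\label{E-selected}
\end{equation}
Indeed, since the gate is nondecreasing, one of its arguments, say $f$, satisfies $f[S]<f_{\mu}$. The leaf $\mu$ was live before the update, so $S$ meets the former set $\overline{W}_{\mu}$ or the set $U_{f}\cap P_{\mu}$. The updated set $\overline{W}_{\mu}$ contains both.

Suppose that \eqref{E-invariant} fails for $g$, $S$ and $\lambda$. We show by induction on $j\leq R$ that $S$ contains a member of $\Sigma_{j}$. For $j=R$, this gives $|S\cap U_{g}|\geq R$, which is impossible for a nonexceptional set.

The case $j=0$ is trivial. Let $j<R$, and take $\sigma\in\Sigma_{j}$ with $\sigma\subseteq S$. Since $\sigma\subseteq S\cap U_{g}$ and $S$ misses $U_{g}\cap P_{\lambda}$, the leaf $\lambda$ was eligible for $\sigma$. In particular, the root was selected for $\sigma$. By \eqref{E-selected}, the leaf $\lambda$ was not.

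Let $v$ be the last node selected for $\sigma$ on the path to $\lambda$. The next node on this path has a top but was passed over. Hence $v$ is full, and its selected children $v_{1},\ldots,v_{T}$ have tops $\mu_{1},\ldots,\mu_{T}$ with
$$
g_{\mu_{i}}\geq g_{\lambda}>g[S],
\qquad i=1,\ldots,T.
$$

By \eqref{E-selected}, there are elements $\xi_{i}\in S\cap\overline{W}_{\mu_{i}}\subseteq S\cap Y_{g}$. The paths to $\mu_{i}$ and $\lambda$ agree down to $v$, and $S$ misses $\overline{W}_{\lambda}$. Consequently, $\xi_{i}$ lies either in $Z_{v_{i}}\subseteq K_{v}$, or in the set $K_{v'}$ of a node $v'$ in the subtree of $v_{i}$. In the second case, $\xi_{i}$ differs from all the other chosen elements, because the sets $K_{v'}$ are disjoint.

Since $|S\cap Y_{g}|<L$ and $T=L^{2}$, some element $\xi$ equals $\xi_{i}$ for at least $L\geq2$ indices $i$. For all these indices the first case holds, and so $\xi$ is popular for $\sigma$. Thus $\sigma\cup\{\xi\}$ is a member of $\Sigma_{j+1}$ contained in $S$. This proves \eqref{E-invariant}.

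\medskip\noindent
\emph{Counting.}
Assume that \eqref{I-tree} is false. One gate adds at most $2Q$ elements to each of at most $Q$ sets $W_{v}$. Each added element raises $N_{v}\pi(W_{v})$ by at most $\varepsilon$. After the last gate, therefore,
$$
\sum_{\lambda}\pi(\overline{W}_{\lambda})
=\sum_{v}N_{v}\pi(W_{v})
\leq2Q^{2}\varepsilon s
<\frac{N}{2Q},
$$
and some leaf $\lambda$ is still live.

By \eqref{E-invariant}, the inequality $\Phi[S]<\Phi_{\lambda}$ requires that $S$ be exceptional or meet $\overline{W}_{\lambda}\cup U_{\Phi}$. In view of \eqref{I-exceptional}, its probability is less than
$$
\frac{1}{4}+\frac{1}{2Q}+Q\varepsilon<\frac{3}{4},
$$
contrary to the hypothesis.
\end{proof}

\subsection{Construction of hard constraints}

\begin{proof}[Proof of Theorem~\ref{T-main}, part~2]
Fix $k$, let $n$ be large, and put
$$
t=\left\lfloor\left(\frac{n}{k+1}\right)^{1/k}\right\rfloor,
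\qquad
L=\lceil4\log n\rceil,
\qquad
T=L^{2}.
$$
Take the complete $t$-ary tree of height $k$, with root $o$ and leaves at height $0$. To each node $v$ of height $h$, leaves included, assign its own set $K_{v}$ of $t^{h}$ indices from $\{1,\ldots,n\}$. This uses $(k+1)t^{k}\leq n$ indices. An index is called \emph{inner} if it is assigned to an inner node.

\medskip\noindent
\emph{Labels.}
For each child $v$ of a node $v'$, put every element of $K_{v'}$ into $Z_{v}$ independently with probability $1/(6L)$. By the Chernoff bound, the inequalities
\begin{equation}
|Z_{v}|\geq|K_{v'}|/(12L)
\label{I-label}
\end{equation}
all hold except with probability at most $n\exp(-t/(48L))=o(1)$.

A given element lies in at least $L$ of $T$ given labels with probability at most
$$
\binom{T}{L}(6L)^{-L}\leq(e/6)^{L}\leq n^{-4}.
$$
These events are independent for different elements. A union bound over $T$ nodes and $T$ elements shows that the tree fails to be $L$-thin with probability at most $n^{2T}n^{-4T}=o(1)$. We fix labels that make the tree $L$-thin and satisfy \eqref{I-label}.

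\medskip\noindent
\emph{The matrix $\bm{C}$.}
Define a digraph on $\{1,\ldots,n\}$. For each $v\neq o$, draw arcs from every element of $Z_{v}$ to every element of $K_{v}$. Also draw arcs from every element of $K_{o}$ to all other elements of $K_{o}$ and to all unused indices. Let $\mathrm{dist}(l,j)$ be the least number of arcs in a path from $l$ to $j$, or $+\infty$ if there is no path, and put
$$
c_{lj}=-\min\{k+1,\ \mathrm{dist}(l,j)\}.
$$
The truncated distance vanishes on the diagonal and satisfies the triangle inequality. Hence $\bm{C}$ is admissible and $\bm{C}^{\ast}=\bm{C}$.

\medskip\noindent
\emph{The matrices $\bm{A}$.}
Let $S_{2},\ldots,S_{m}$ be sets of inner indices. Put $a_{1l}=0$ for all $l$. For $i\geq2$, put $a_{il}=0$ if $l\in S_{i}$, and $a_{il}=-k-1$ otherwise. All column norms are $0$, so that $\bm{b}=\bm{w}=\mathbb{1}$. Lemma~\ref{L-distance} gives
$$
\Delta=\max_{i\geq2}\ \max_{j}\ \min\{k+1,\ \mathrm{dist}(S_{i},j)\}.
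$$
We need two cases.
\begin{enumerate}
\item[(a)] Suppose that every $S_{i}$ meets $Z_{v}$ for all $v\neq o$. Then it also meets $K_{o}$, and every index is at distance at most $1$ from it. The indices of the leaves are outside $S_{i}$, and so $\Delta=1$.
\item[(b)] Suppose that some $S_{i}$ is disjoint from $P_{\lambda}$ for a leaf $\lambda$. Let $\lambda=v_{0},v_{1},\ldots,v_{k}=o$ be the path to the root. For $1\leq h\leq k$, a path of $h$ arcs that ends in $K_{\lambda}$ must begin in $Z_{v_{h-1}}\subseteq P_{\lambda}$. The index in $K_{\lambda}$ is thus at distance more than $k$ from $S_{i}$, and $\Delta=k+1$.
\end{enumerate}
A circuit that approximates $\Delta$ within a factor less than $k+1$ has $\Phi\leq1$ in case (a) and $\Phi>1$ in case (b). From now on, we use only that its outputs in case (a) are smaller than its outputs in case (b).

\medskip\noindent
\emph{Application of Lemma~\ref{L-tree}.}
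Take one copy of the labelled tree for each row $i=2,\ldots,m$. Join the copies under a new root that carries the empty set, and give their roots empty labels. The resulting tree is $L$-thin, with
$$
H=k+1,
\qquad
N=(m-1)t^{k}.
$$
Its set $K$ consists of the pairs $(i,l)$ with $i\geq2$ and $l$ inner. These pairs index the inputs $-a_{il}$ that we vary, with $\theta=k+1$. The remaining inputs are constants. A set $S\subseteq K$ is the same as a list $S_{2},\ldots,S_{m}$, and each set $K\setminus P_{\lambda}$ falls under case (b).

Put $\varepsilon=12L^{2}/t$. For an element $\xi$ assigned to a node of height $h\geq1$, put $\pi_{\xi}=\varepsilon/t^{h-1}$. Each child of that node has $t^{h-1}$ leaves in its subtree, as the lemma requires. By \eqref{I-label}, each label $Z_{v}$ with $v\neq o$ in each copy has $\pi(Z_{v})\geq L$, so $S$ misses it with probability at most $e^{-L}\leq n^{-4}$. There are at most $n^{2}$ such labels. Hence $S$ falls under case (a) with probability at least $1-n^{-2}\geq3/4$.

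Take $R=4k$. Then $Q=(2L^{2k+2})^{4k+1}$ and $Q\varepsilon=n^{-1/k+o(1)}$. In particular, $4Q\varepsilon\leq1$ for large $n$. Since $1/L!\leq2^{-L}\leq n^{-4}$, the second term of the minimum in \eqref{I-tree} is at least $n^{4-o(1)}$, while the first is at most $n^{3}$. We conclude that
$$
s\geq\frac{(m-1)t^{k+1}}{48Q^{3}L^{2}}
\geq\frac{mn^{1+1/k}}{(\log n)^{6(k+1)(4k+1)+3}}
$$
for large $n$. The last exponent is at most $63k^{2}$.
\end{proof}

The matrix $\bm{C}$ has been obtained by a probabilistic argument, and no attempt was made to minimize the power of the logarithm.

\subsection{Extension to the general objective function}

We turn to the objective function $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ of Theorem~\ref{T-known}. For fixed $\bm{B}$, $\bm{C}$, $\bm{p}$ and $\bm{q}$, its constrained maximum is nondecreasing in the variables $-a_{ij}$, with no condition on the column norms. The next statement shows that the saving in Theorem~\ref{T-main} carries over under one inequality, which the span satisfies automatically, and can disappear without it.

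\begin{corollary}\label{C-general}
Consider monotone circuits with the inputs $-a_{ij}$ that may depend on finite $\bm{B}$, $\bm{p}$, $\bm{q}$ and admissible $\bm{C}$.
\begin{enumerate}
\item On the finite matrices $\bm{A}\leq\bm{p}\bm{q}^{-}\bm{B}$, the maximum is nonnegative and can be approximated within the factor $k$ with $O(kmn^{1+1/k}\log n)$ gates.
\item For large $n$ and $2\leq m\leq n$, there are $\bm{B}$, $\bm{C}$, $\bm{p}$, $\bm{q}$ such that approximation within any finite factor, on all finite matrices $\bm{A}$ with a nonnegative maximum, requires $mn^{2}/(\log n)^{63}$ gates.
\end{enumerate}
\end{corollary}
\begin{proof}
Redefine $\bm{w}^{T}=\bm{q}^{-}\bm{B}\bm{G}$ and $u_{il}=p_{i}+w_{l}-a_{il}$ in \eqref{E-ude}. As before, $\delta\geq0$ and \eqref{I-triangle} holds. By Theorem~\ref{T-known}, the maximum equals $\max_{i,j}e_{ij}$. The condition $\bm{A}\leq\bm{p}\bm{q}^{-}\bm{B}$ gives $u_{il}\geq0$, and the analysis of \eqref{E-Phi} applies unchanged.

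For the second statement, take the construction above with $k=1$. Let $\bm{B}=\mathbb{1}^{T}$ and $\bm{p}=\mathbb{1}$, and let the single component of $\bm{q}$ be the real number $1$. The maximum is then $\Delta-1$, which is $0$ in case (a) and $1$ in case (b). Any approximation within a finite factor has $\Phi=0$ in the first case and $\Phi>0$ in the second, and so the same lower bound applies.
\end{proof}

\section{Application to project scheduling}\label{S-Aps}

\subsection{Cost of approximate solutions}

Problem \eqref{P-schedule} is problem \eqref{P-span} with $m=n$. Both parts of Theorem~\ref{T-main} apply with $k=\lfloor\rho\rfloor$, which gives the following answer to the question of Section~\ref{S-Me}.

\begin{corollary}\label{C-schedule}
Fix $\rho\geq1$, and consider problem \eqref{P-schedule} with finite start-finish lags. In the worst case over admissible $\bm{C}$ and column norms $\bm{b}$, the least size of a monotone circuit that approximates the optimal value within the factor $\rho$ is
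$$
n^{2+1/\lfloor\rho\rfloor},
$$
up to a power of $\log n$ that depends only on $\rho$.
\end{corollary}

The exponent is thus $3$ for $1\leq\rho<2$, then $5/2$ for $2\leq\rho<3$, then $7/3$ for $3\leq\rho<4$, and so on. No constant factor brings it down to the exponent $2$ of the unconstrained problem.

The upper bound does not really need free preparation. Formula \eqref{E-Phi} can be built within the same bound as it is evaluated, without forming $\bm{C}^{\ast}$, and it yields a schedule as well as a value.

\begin{lemma}\label{L-algorithm}
Let $\bm{A}$ be finite and $\bm{C}$ admissible in problem \eqref{P-schedule}, and suppose that one finite vector $\bm{z}$ with $\bm{C}\bm{z}\leq\bm{z}$ is given. For each integer $k\geq1$, a feasible schedule with deviation at least $\Delta/k$ can be found with $O(kn^{2+1/k}\log n)$ arithmetic operations and comparisons.
\end{lemma}
\begin{proof}
We use the reweighting of Johnson \cite{Johnson1977}. The arc lengths $z_{l}-z_{j}-c_{lj}$ are nonnegative, and the corresponding distances are $z_{l}-z_{j}-g_{lj}$. One run of Dijkstra's algorithm with the initial labels $-\|\bm{a}_{l}\|-z_{l}$ ends with the labels $-w_{j}-z_{j}$. This gives $\bm{w}$ in $O(n^{2})$ operations.

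The arc lengths $w_{j}-w_{l}-c_{lj}$ are also nonnegative, and their distances are $\delta(l,j)$. Run Dijkstra's algorithm from $j$ along reversed arcs, and stop it after $\beta_{h}$ steps. This finds $N_{h}(j)$, with the distances, in $O(n\beta_{h})$ operations. Each greedy set $J_{h+1}$ takes $O(n^{2})$ operations. By \eqref{E-size}, formula \eqref{E-Phi} is built and evaluated within the stated bound.

Let the maximum in \eqref{E-Phi} be attained at $i$, $h$ and $j$. Then $e_{ij}\geq\Phi\geq\Delta/k$. By Lemma~\ref{L-distance}, the column $\bm{g}_{j}$ is a schedule as required. It is found by one more run of Dijkstra's algorithm.
\end{proof}

\subsection{Numerical example}

We illustrate formula \eqref{E-Phi} with $n=4$ and $k=2$. Let $c_{12}=c_{23}=c_{34}=c_{41}=-1$ be the only finite start-start lags, and let
$$
\bm{A}=
\begin{pmatrix}
3&0&0&0\\
2&3&1&2\\
2&1&3&1\\
1&2&2&3
\end{pmatrix}.
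$$
All components of $\bm{w}$ equal $3$, and $\delta(l,j)=(j-l)\bmod4$. For comparison with the approximation, we compute in full
$$
\bm{C}^{\ast}=
\left(
\begin{array}{rrrr}
0&-1&-2&-3\\
-3&0&-1&-2\\
-2&-3&0&-1\\
-1&-2&-3&0
\end{array}
\right),
\qquad
(e_{ij})=
\begin{pmatrix}
0&1&2&3\\
1&0&1&1\\
1&2&0&1\\
1&1&1&0
\end{pmatrix}.
$$
Hence $\Delta=3$. It is attained at the last column of $\bm{C}^{\ast}$, where the completion times are $(0,2,2,3)^{T}$.

At the first level of \eqref{E-Phi}, the set $N_{1}(j)$ consists of $j$ and its cyclic predecessor, and $r_{1}(j)=1$. This level contributes the value $1$. The set $J_{2}=\{1,3\}$ meets all four neighbourhoods, so the second level evaluates only the first and third columns of $(e_{ij})$. We obtain $\Phi=2$ at $j=3$, and the schedule
$$
\bm{x}=(-2,-1,0,-3)^{T},
\qquad
\bm{y}=\bm{A}\bm{x}=(1,2,3,2)^{T}.
$$
Its deviation is $2$, in agreement with the guarantee $\Delta/2$.

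\end{document}
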